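# Entropy-Regularized Stochastic Games Can Be Solved in Time Polylogarithmic in the Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an entropy-regularized zero-sum stochastic game, each player is paid for the causal entropy of its strategy on top of its ordinary payoff. The equilibrium of the $N$-stage game uses a different decision rule at every stage, and backward induction computes these rules one at a time. We give a deterministic algorithm that computes the value and $\varepsilon$-optimal strategies for all stages in time polynomial in the size of the game, $\log N$ and $\log(1/\varepsilon)$. The running time is also polynomial in two further parameters: the ratio $B$ of the range of the values to the temperature, and the inverse of the probability $\alpha$ that a stage leaves the state unchanged. No discounting, ergodicity or mixing is assumed. The speed-up is due to the regularization, since without it the same problem is #P-hard, even for one player and $\alpha=1/2$. Moreover, neither $B$ nor $1/\alpha$ can be replaced by its logarithm unless $\#\mathrm P\subseteq\mathrm{FP}$.

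## I. Introduction

A zero-sum stochastic game [1] describes two opponents who repeatedly choose actions at the same time and thereby steer a random state. Savas, Ahmadi, Tanaka and Topcu [2] added to each player's objective the causal entropy of its strategy, as a hedge against an inaccurate transition model. They showed that the regularized $N$-stage game has a value and Markovian equilibrium strategies, which they computed by solving one convex program for every state and every stage.

A stationary game with $N$ stages is described by the model and $\log N$ further bits, so this procedure takes exponential time. Long horizons arise whenever a model combines fast moves with rare events, or comes from a fine discretization of time. Stopping the recursion early does not help, because the optimal decision can keep changing for exponentially many stages. Repeated squaring does not apply, because the recursion is nonlinear.

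In this paper, we show that entropy regularization makes it possible to skip almost all stages. For a game with $n$ states, our algorithm reaches stage $N$ in
$$O\big(n^5B^4\alpha^{-1}\log^3(eN)\big)$$
jumps, each computed to exponential accuracy in polynomial time. It returns a table of polynomial size from which the decision rules of any stage can be recovered. We also prove that the unregularized problem is #P-hard under the same assumptions on the model. Regularization at a polynomially bounded $B$ therefore turns an intractable problem into a tractable one.

The main step concerns a single jump, which may span exponentially many stages. We show that the nonlinear part of the recursion is controlled by a variance under equilibrium play. This makes an iteration on whole trajectories contract at a rate independent of their length. We then show that every iterate is exponentially close to a piecewise polynomial in the stage number.

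**Related work.** Papadimitriou and Tsitsiklis [3] raised the complexity of Markov decision processes whose horizon is written in binary. Tseng [4] obtained a logarithmic dependence on the horizon under a stability condition, at a cost that can still be exponential in the input. Balaji et al. [5] proved that finding an exactly optimal action is EXPTIME-complete. The high-order schemes of [6] for continuous-time games use a number of steps that grows polynomially with the time bound.

For entropy-regularized $N$-stage games, the policy optimization method of Cen et al. [7] takes $\tilde O(\beta N^2\log(1/\varepsilon))$ iterations, where $1/\beta$ is the temperature. In linearly solvable models [8], [9], a change of variables makes the recursion linear and matrix powering applies. General stochastic transitions and simultaneous moves destroy this linearity.

Infinite-horizon problems are better understood. Regularized discounted robust problems have a convex formulation [10]. Discounted and limit-average values of concurrent games can now be approximated in polynomial time; see Asadi et al. [11], who build on an algorithm of OpenAI. These methods search for a fixed point, whereas the $N$-stage value is a transient point of an orbit.

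Several of our tools have known ancestors. Iterating on whole trajectories is waveform relaxation [12]. The norm used for Proposition 3 is a discrete analogue of norms used for parabolic equations [13] and quadratic backward stochastic differential equations [14]. Piecewise polynomials on geometric meshes are standard for linear parabolic problems [15]. Proposition 1 is an auxiliary finite-dimensional counterpart of the $O(k^{-1/2})$ bound for averaged nonexpansive maps [16], [17], which is too weak for our purpose.

## II. Background

**Notation:** We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\mathbf 1$ for the all-ones vector, and $\operatorname{sp}(V)=\max_xV(x)-\min_xV(x)$. Absolute values, products and inequalities of vectors are coordinatewise. The simplex over $\mathcal U$ is $\Delta(\mathcal U)$, and $H$ is the Shannon entropy with natural logarithms.

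### A. Entropy-Regularized $N$-Stage Games

A game has a set $\mathcal X$ of $n$ states, finite action sets $\mathcal U,\mathcal W$, transition probabilities $\mathcal P(y|x,u,w)$, stage payoffs $\mathcal R(x,u,w)$ and terminal payoffs $g(x)$. At stage $t$, the players draw their actions independently from $\sigma_t(\cdot|h_t)$ and $\tau_t(\cdot|h_t)$, where $h_t$ is the history of states and past actions. For $\beta_1,\beta_2>0$, player 1 maximizes and player 2 minimizes
$$
\Phi_N(\boldsymbol\sigma,\boldsymbol\tau)=\mathbb E\Big[g(X_{N+1})+\sum_{t=1}^N\Big(\mathcal R(X_t,U_t,W_t)+\frac{H(\sigma_t(\cdot|h_t))}{\beta_1}-\frac{H(\tau_t(\cdot|h_t))}{\beta_2}\Big)\Big].
$$
The expected sums of entropies are the causal entropies used in [2]. A strategy is *$\varepsilon$-optimal* if, from every initial state, it guarantees the value up to $\varepsilon$ against all history-dependent strategies.

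### B. The Shapley Operator

For a real matrix $Q$, let
$$
\operatorname{val}(Q)=\max_{\sigma\in\Delta(\mathcal U)}\min_{\tau\in\Delta(\mathcal W)}\ \sigma^\top Q\tau+H(\sigma)/\beta_1-H(\tau)/\beta_2. \tag{1}
$$
The saddle point is unique and is characterized by
$$
\sigma\propto\exp(\beta_1Q\tau),\qquad \tau\propto\exp(-\beta_2Q^\top\sigma). \tag{2}
$$
Problem (1) reduces to an explicit convex program [2, Prop. 3]. Hence the ellipsoid method [18] computes its value to within $2^{-b}$, and $2^{-b}$-optimal strategies, in time polynomial in $b$ and the input length.

Define
$$
Q_x(V)(u,w)=\mathcal R(x,u,w)+\sum_y\mathcal P(y|x,u,w)V(y),\qquad \Psi_x(V)=\operatorname{val}Q_x(V).
$$
The value of the $k$-stage game is $V_k=\Psi^k(g)$ [2]. By the envelope theorem, the Jacobian of $\Psi$ at $V$ is the stochastic matrix
$$
P_V(x,y)=\sum_{u,w}\sigma(u)\tau(w)\mathcal P(y|x,u,w), \tag{3}
$$
where $(\sigma,\tau)$ is the saddle point for $Q_x(V)$. In particular, $\Psi$ is nonexpansive and $\Psi(V+c\mathbf 1)=\Psi(V)+c\mathbf 1$.

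## III. Problem Statement

All data, including $N$ and $\varepsilon$, are rational and written in binary. We are also given $D>0$ and $\alpha\in(0,1]$ such that

- **(A1)** $\operatorname{sp}(V_k)\le D$ for $0\le k\le N$;
- **(A2)** $P_V(x,x)\ge\alpha$ for all $x$ whenever $\operatorname{sp}(V)\le 2D$.

With $\beta=\max\{\beta_1,\beta_2\}$, and with $a,a'$ ranging over action pairs, set
$$
B=\max\Big\{1,\ \beta\max_{x,a,a'}\big(|\mathcal R(x,a)-\mathcal R(x,a')|+D\,\|\mathcal P(\cdot|x,a)-\mathcal P(\cdot|x,a')\|_1\big)\Big\}.
$$

Condition (A1) holds if the total unregularized payoff of every possible play lies in a fixed interval of length $D$. Indeed, either player can play uniformly, so $V_k(x)-k(\beta_1^{-1}\log|\mathcal U|-\beta_2^{-1}\log|\mathcal W|)$ lies in that interval. Thus a game that is won or lost once, with payoff $\pm1$, has $D=2$ for every $N$. By nonexpansiveness, (A1) also holds with $D=\operatorname{sp}(g-h)+\operatorname{sp}(h)$ whenever $\Psi(h)-h$ is a constant vector.

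Condition (A2) holds if $\mathcal P(x|x,u,w)\ge\alpha$ throughout, for example if moves fail with probability $\alpha$. If each state merely has one action pair that stays put, as in the grid world of [2], then (2) gives $\alpha=e^{-2B}/(|\mathcal U||\mathcal W|)$. Neither condition limits the number of recurrent classes or the mixing time.

**Problem 1:** Compute the value and $\varepsilon$-optimal strategies in time polynomial in the input length, $B$ and $1/\alpha$.

**Problem 2:** Determine whether the dependence on $B$ or on $1/\alpha$ can be made logarithmic.

## IV. Existence of Succinct Solutions and Their Computation

In Sections IV-A and IV-B, we divide all payoffs and $\varepsilon$ by $D$ and multiply $\beta_1,\beta_2$ by $D$. This preserves $B$ and gives $D=1$. We may assume $\varepsilon\le1$.

### A. Structure of the Value Sequence

We first show that the values move slowly when many stages remain. Let
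$$A=\lceil96(n+1)^4\alpha^{-1}\log^2(eN)\rceil .$$

**Proposition 1.** *For $1\le k\le N$, we have $\operatorname{sp}(V_k-V_{k-1})\le A/k$. Moreover, $\|P^k-P^{k-1}\|\le A/k$ for every $n\times n$ stochastic matrix $P$ with diagonal entries at least $\alpha$.*

**Proof:** See Appendix A. $\square$

The next proposition is the only place where the entropy terms are essential. Its bound is relative, so it remains informative for arbitrarily rare transitions.

**Proposition 2.** *There is an absolute rational constant $c_0\in(0,1]$ with the following property. Let $\rho=c_0B^{-4}$ and $\operatorname{sp}(V)\le2$. Then $z\mapsto\Psi(V+z)$ extends holomorphically to $\{z\in\mathbb C^n:\|z\|<\rho\}$, and on this set*
$$|\partial_y\Psi_x(V+z)|\le2P_V(x,y).$$

**Proof:** See Appendix A. $\square$

We now describe one jump. Let $\delta=\rho/(64n)$. Fix $V$ with $\operatorname{sp}(V)\le2$, a scalar $c$ and an integer $1\le T\le N$ such that
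$$
T\|r\|\le\delta,\qquad\text{where } r=\Psi(V)-V-c\mathbf 1. \tag{4}
$$
Write $P=P_V$ and $G(z)=\Psi(V+z)-\Psi(V)-Pz$. For a sequence of vectors $f=(f_0,\dots,f_{T-1})$, let
$$
(Kf)_k=\sum_{i<k}P^{k-1-i}f_i,\qquad 0\le k\le T.
$$
Define sequences $f^0,f^1,\dots$ by
$$
f^0=0,\qquad f^{l+1}_k=r+G\big((Kf^l)_k\big). \tag{5}
$$
Each pass of (5) gains one bit of accuracy at all $T$ stages at once.

**Proposition 3.** *For all $l\ge0$ and $0\le k\le T$,*
$$\big\|V+kc\mathbf 1+(Kf^l)_k-\Psi^k(V)\big\|\le2^{-l}.$$

**Proof:** See Appendix A. $\square$

The sequences $f^l$ may be exponentially long, but they can be compressed. Let $s=1/(12A)$. A *block* is a set $\{b-h,\dots,b\}\subseteq\{0,\dots,T-1\}$ with $h\le sb/2$.

**Proposition 4.** *Let $M\ge1$ be an integer and $d=(M+1)\lceil\log_2(12n^3N^2)\rceil$. For every $l$ and every block, there is a vector polynomial $p$ of degree at most $d$ such that $\|f^l_k-p(k)\|\le2^{1-M}$ for all $k$ in the block.*

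**Proof:** See Appendix A. $\square$

### B. Computation of Optimal Strategies

Partition $\{0,\dots,T-1\}$ into maximal blocks, starting from the right. Successive right endpoints shrink by a factor $1-s/2$ or smaller, so there are $O(A\log(eN))$ blocks. Split every block with $h<8d^3$ into single points, each of which is a *node*. On each remaining block, the nodes are the $d+1$ Chebyshev points of $[b-h,b]$, rounded to the nearest integers. Let $\Pi$ denote blockwise polynomial interpolation at the nodes.

We use two classical facts about a polynomial $p$ of degree at most $d$ on an interval of length $h$ [19]. First, $\max|p|$ is at most $1+\frac2\pi\log(d+1)\le2d$ times the maximum of $|p|$ over the Chebyshev points. Second, $\max|p'|\le2d^2h^{-1}\max|p|$. For $h\ge8d^3$, they give
$$
\max|p|\le2d\Big(\max_{\text{nodes}}|p|+\frac{\max|p|}{4d}\Big).
$$
Hence the nodes are distinct, and $\Pi$ has norm at most $4d$ in the maximum norm.

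Let $J$ be the least integer with $\eta:=3N2^{-J}\le\varepsilon/(5N)$. Let $M$ be the least positive integer with $2^M\ge4(16dN)^J$, where $d$ is as in Proposition 4. Since $d$ is linear in $M$, the numbers $J,M,d$ are polynomial in $\log(2nN/\varepsilon)$.

---

**Algorithm 1:** Strategy computation by jumps

1. **Initialize:** $k\leftarrow0$ and $V\leftarrow g$.
2. While $k<N$, set $T\leftarrow\min\{N-k,\lfloor\delta(k+1)/(2A)\rfloor\}$ and do the following.
   - If $T=0$, store $(k,V)$. Set $V\leftarrow\Psi(V)$ and $k\leftarrow k+1$.
   - Otherwise, let $c$ be the first coordinate of $\Psi(V)-V$. Starting from $f=0$, repeat $J$ times the update $f\leftarrow\Pi\big(r+G(Kf)\big)$. Store $(k,V,c,f)$. Set $V\leftarrow V+Tc\mathbf 1+(Kf)_T$ and $k\leftarrow k+T$.
3. **Return** the stored table and the final $V$.

Values at the nodes are computed to within $2^{-M}$. The scalar $c$ and the updates of $V$ are computed to within $2^{-J}$.

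---

**Theorem 1.** *Under (A1) and (A2), Algorithm 1 runs in deterministic time polynomial in the size of the game, $B$, $1/\alpha$, $\log N$ and $\log(1/\varepsilon)$. From its output one can compute, within a time bound of the same form,*

1. *for any $k\le N$, a vector within $\varepsilon$ of $V_k$;*
2. *for any stage $t$, the decision rules $\sigma_t,\tau_t$ of a fixed pair of Markovian $\varepsilon$-optimal strategies.*

**Proof:** *Error of one jump.* Suppose that $\operatorname{sp}(V)\le2$ and (4) hold. Let $e_l$ be the maximum distance between $f^l$ and the sequence computed after $l$ passes. The operator $K$ has norm at most $N$, and $G$ is $2$-Lipschitz on $\mathbb R^n$. By Proposition 4, $\Pi f^l$ is within $(1+4d)2^{1-M}$ of $f^l$. Therefore
$$
e_{l+1}\le4d\,(2Ne_l+2^{-M})+(1+4d)2^{1-M}\le8dNe_l+14d\,2^{-M}.
$$
As $e_0=0$, we get $Ne_J\le4(8dN)^J2^{-M}\le2^{-J}$. Together with Proposition 3 and the final rounding, this shows that the jump yields every $\Psi^i(V)$, $i\le T$, to within $3\cdot2^{-J}$.

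*Accumulated error.* We argue by induction over the rounds. There are at most $N$ rounds and $\Psi$ is nonexpansive, so the errors of the earlier rounds add up to $\|V-V_k\|\le\eta$. Then $\operatorname{sp}(V)\le2$, and Proposition 1 gives
$$
\|r\|\le\operatorname{sp}(V_{k+1}-V_k)+5\eta\le\frac{2A}{k+1}.
$$
Hence (4) holds in the current round. The table thus yields vectors $\tilde V_k$ with $\|\tilde V_k-V_k\|\le\eta$ for all $k\le N$.

*Running time.* At most $2A/\delta$ rounds have $T=0$. Every other round, except possibly the last, multiplies $k+1$ by at least $1+\delta/(4A)$. So there are $O(A\delta^{-1}\log(eN))$ rounds.

A pass evaluates $Kf$ and $\Psi$ at polynomially many nodes. By Proposition 2 and Cauchy's estimate, difference quotients of $\Psi$ give $P$ to any polynomial number of bits. On a block with left end $a$, write $f_{a+i}=\sum_{j\le d}\gamma_j\binom ij$. The vector $\big((Kf)_{a+i},\binom i0,\dots,\binom id\big)$ evolves in $i$ by one fixed matrix of order $n+d+1$. The powers of this matrix up to $N$ have entries bounded by $2^{\mathrm{poly}}$. Repeated squaring with polynomially many bits, block after block, therefore evaluates $Kf$ at any index to the required accuracy.

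*Strategies.* At stage $t$ and state $x$, let player 1 use the $\eta$-optimal strategy $\sigma$ that the ellipsoid method returns for $Q_x(\tilde V_{N-t})$. Then, for every $\tau\in\Delta(\mathcal W)$,
$$
\sigma^\top Q_x(V_{N-t})\tau+H(\sigma)/\beta_1-H(\tau)/\beta_2\ge V_{N-t+1}(x)-3\eta .
$$
Apply this with $\tau=\tau_t(\cdot|h_t)$, take expectations and sum over $t$. The values telescope, leaving $\Phi_N\ge V_N(x_1)-3N\eta\ge V_N(x_1)-\varepsilon$. The argument for player 2 is symmetric. $\square$

**Remark:** Discretizing a continuous-time game with step $h$ scales the stage payoffs and the probabilities of leaving a state by $h$, and scales $\beta_1,\beta_2$ by $1/h$. For a given $D$, this leaves $B$ unchanged, and (A2) holds automatically with $\alpha=1/2$ once $h$ is small. The cost of refining the time grid is thus polylogarithmic in $1/h$.

### C. Necessity of the Two Parameters

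**Theorem 2.** *Approximating $V_N$ to within $\varepsilon$ is #P-hard under polynomial-time Turing reductions. This holds even if player 1 has two actions, player 2 has one, $\mathcal R=0$, $\|g\|\le1$, and either of the following is imposed:*

1. *$\mathcal P(x|x,u,w)\ge1/2$ throughout, and the game is unregularized or has $\beta_1$ written in binary;*
2. *$\beta_1=\beta_2$ is written in unary, and $\mathcal P(x|x,u,w)\ge\alpha>0$ with $\alpha$ written in binary.*

**Proof:** See Appendix A. $\square$

In both cases (A1) holds with $D=2$. The answer to Problem 2 is therefore negative unless $\#\mathrm P\subseteq\mathrm{FP}$.

## V. A Numerical Example

A closed-form example shows why early stopping cannot replace Theorem 1. A single player at a junction chooses between an absorbing shelter, with terminal payoff $1/2$, and a closed gate. The move fails with probability $1/2$, leaving the player at the junction. From the gate, the player passes with probability $p=10^{-12}$ per stage to an absorbing goal with terminal payoff $1$. All other payoffs vanish, and $\beta=6$.

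By (2), the first decision in the $N$-stage game chooses the gate with probability
$$
\Big[1+\exp\big(3(1-p)^{N-1}-\tfrac32\big)\Big]^{-1}.
$$
This is about $0.18$ for $N=100$, $0.60$ for $N=10^{12}$, and $0.82$ for $N=10^{13}$. Yet $\operatorname{sp}(V_{k+1}-V_k)<2\cdot10^{-12}$ for all $k\ge100$, so backward induction appears to have converged long before the decision changes. Here $D=1$, $B=6$ and $\alpha=1/2$, and $p$ enters the bound of Theorem 1 only through its bit length.

## VI. Conclusions and Future Work

We showed that entropy-regularized $N$-stage games can be solved to exponential accuracy in time polylogarithmic in $N$, with a polynomial dependence on $B$ and $1/\alpha$. Neither dependence can be made logarithmic unless $\#\mathrm P\subseteq\mathrm{FP}$. The exponents in our bounds are large, and we do not claim that Algorithm 1 is practical with the stated parameters. Choosing the jump lengths and degrees adaptively is a natural next step. General-sum games, whose recursion need not be nonexpansive, remain open.

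## Appendix A

**Proof of Proposition 1:** Consider any vectors $V_0,\dots,V_N\in\mathbb R^n$ of span at most $1$ with the following property. For all $1\le i<j\le N$, there is a stochastic matrix $\bar P$, with diagonal entries at least $\alpha$, such that
$$
V_j-V_i=\bar P\,(V_{j-1}-V_{i-1}). \tag{6}
$$
We show that $\operatorname{sp}(V_k-V_{k-1})\le48n^4L^2/(\alpha k)$, where $L=\log(eN)$.

Both claims follow from this. The value sequence satisfies (6), with $\bar P$ the average of $P_V$ over the segment from $V_{i-1}$ to $V_{j-1}$. For the second claim, take $\|v\|\le1$ and append a zero coordinate to the vectors $P^kv/2$.

Let $\omega(i,j)=\operatorname{sp}(V_j-V_i)\le2$. By (6), $\omega(i,j)\le\omega(i-1,j-1)$. Put $\psi(h)=h\log(eN/h)$ and $\psi(0)=0$. For $1\le h\le N$ and $0\le a\le h$,
$$
h\le\psi(h)\le Lh,\qquad\psi(h+a)+\psi(h-a)\le2\psi(h)-a^2/h. \tag{7}
$$
Call $(t,\Lambda)$ *valid* if $\omega(i,j)\le\Lambda\psi(j-i)$ whenever $t\le i\le j\le N$. The pair $(0,2)$ is valid. Let $q=n^2$ and $\kappa=\alpha/(8q^2L)$. We claim that if $(t,\Lambda)$ is valid, then so is $(t+\lceil4/\Lambda\rceil,(1-\kappa)\Lambda)$. Take $i\ge t+\lceil4/\Lambda\rceil$ and $j=i+h\le N$ with $h\ge1$.

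*Case 1: $h\ge4/\Lambda$.* Then $\omega(i,j)\le2\le\Lambda\psi(h)/2$.

*Case 2: $q\le h<4/\Lambda$.* Let $b=\lfloor h/q\rfloor\ge h/(2q)$. The $q+1$ pairs $(i-mb,j-mb)$, $0\le m\le q$, have indices at least $t$, and on each of them $\omega$ is at least $\omega(i,j)$. Each span is attained by one of the $q$ functionals $\varphi(V)=V(x)-V(y)$. So two of the pairs, say $(i',i'+h)$ and $(i'+a,i'+a+h)$ with $b\le a\le h$, share a functional. Exchanging their right endpoints gives
$$
2\omega(i,j)\le\varphi(V_{i'+a+h}-V_{i'})+\varphi(V_{i'+h}-V_{i'+a})\le\Lambda\big(\psi(h+a)+\psi(h-a)\big).
$$
By (7), $\omega(i,j)\le\Lambda\big(\psi(h)-h/(8q^2)\big)\le(1-\kappa)\Lambda\psi(h)$.

*Case 3: $h<q$.* With $\theta=\alpha/2$, equation (6) gives
$$
V_j-V_i=\theta(V_j-V_{i-1})+\theta(V_{j-1}-V_i)+\big((1-\theta)\bar P-\theta I\big)(V_{j-1}-V_{i-1}).
$$
The last matrix is nonnegative and has row sums $1-2\theta$. Hence
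$$
\omega(i,j)\le\Lambda\big(\theta\psi(h+1)+\theta\psi(h-1)+(1-2\theta)\psi(h)\big)\le\Lambda\big(\psi(h)-\theta/h\big)\le(1-\kappa)\Lambda\psi(h).
$$

This proves the claim. We obtain valid pairs $(t_l,\Lambda_l)$ with $t_0=0$, $\Lambda_l=2(1-\kappa)^l$ and
$$t_{l+1}\le\sum_{m\le l}6/\Lambda_m\le6/(\kappa\Lambda_l).$$
Choose $l$ with $t_l\le k-1<t_{l+1}$. Then $\Lambda_l\le6/(\kappa k)$, so $\omega(k-1,k)\le\Lambda_lL\le48n^4L^2/(\alpha k)$. $\square$

**Proof of Proposition 2:** Fix $x$ and an action pair $a_0$. Subtract from every entry of $Q_x(V+z)$ its entry at $a_0$, which is affine in $z$. The result has the form $Q+Z$, with $Q$ real and $Z$ linear in $z$. By the definition of $B$, the entries satisfy $\beta|Q|\le B$ and $\beta|Z|\le B\rho$.

Let $(\sigma,\tau)$ be the saddle point for $Q$. For a small complex vector $\xi$, define
$$
\sigma_\xi(u)=\frac{\sigma(u)e^{\xi(u)}}{\sum_{u'}\sigma(u')e^{\xi(u')}},
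$$
and write $\sigma_\xi=\sigma+\Sigma_\sigma\xi+e_\sigma(\xi)$, where $\Sigma_\sigma=\operatorname{diag}(\sigma)-\sigma\sigma^\top$. Define $\tau_\zeta$, $\Sigma_\tau$ and $e_\tau$ in the same way. The pair $(\sigma_\xi,\tau_\zeta)$ satisfies (2) for $Q+Z$ if
$$
\begin{aligned}
\xi-\beta_1Q\Sigma_\tau\zeta&=\beta_1\big(Qe_\tau(\zeta)+Z\tau_\zeta\big),\\
\zeta+\beta_2Q^\top\Sigma_\sigma\xi&=-\beta_2\big(Q^\top e_\sigma(\xi)+Z^\top\sigma_\xi\big).
\end{aligned}\tag{8}
$$

We first invert the left side. Suppose that $\xi,\zeta$ are real and both left sides have norm at most $1$. Let $v_1=\operatorname{Var}_\sigma\xi$ and $v_2=\operatorname{Var}_\tau\zeta$. Multiply the left sides by $\xi^\top\Sigma_\sigma/\beta_1$ and $\zeta^\top\Sigma_\tau/\beta_2$ and add them. The terms in $Q$ cancel, and Cauchy–Schwarz gives
$$v_1/\beta_1+v_2/\beta_2\le\sqrt{v_1}/\beta_1+\sqrt{v_2}/\beta_2.$$
Since $\sqrt v\le(1+v)/2$, the left side is at most $1/\beta_1+1/\beta_2$. Thus $\beta_1^2v_2\le2\beta^2$. As $\|\Sigma_\tau\zeta\|_1\le\sqrt{v_2}$, we get $\|\xi\|\le1+\sqrt2B\le3B$, and likewise $\|\zeta\|\le3B$. So the linear map on the left of (8) has an inverse of norm at most $3B$. Its matrix is real, so the same bound holds on complex vectors.

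There is an absolute constant $C\ge1$ such that the following hold on any complex ball $\|\xi\|\le t\le1/10$, with images measured in $\|\cdot\|_1$. The map $\xi\mapsto\sigma_\xi$ is bounded by $C$ and is $C$-Lipschitz. The remainder $e_\sigma$ is bounded by $Ct^2$ and is $Ct$-Lipschitz. The same is true for $\tau$.

After inversion, (8) is therefore a fixed-point equation on the ball of radius $t$. Its map is bounded by $3CB^2(t^2+\rho)$ and has Lipschitz constant at most $3CB^2(t+\rho)$. With $t=1/(12CB^2)$ and $\rho=t^2$, it is a contraction of the ball. Its fixed point is a uniform limit of holomorphic functions of $z$, and hence holomorphic.

For real $z$, the fixed point is real and gives the saddle point. Evaluating the objective in (1) at $(\sigma_\xi,\tau_\zeta)$ thus extends $\Psi_x$ holomorphically. By the identity theorem, formula (3) for the derivative remains true with $(\sigma_\xi,\tau_\zeta)$. Finally,
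$$|\sigma_\xi(u)\tau_\zeta(w)|\le\Big(\frac{e^t}{2-e^t}\Big)^2\sigma(u)\tau(w)\le2\sigma(u)\tau(w).\qquad\square$$

**Proof of Proposition 3:** For $v\in\mathbb C^n$, let $S(v)=(P|v|^2-|Pv|^2)^{1/2}$. Its coordinate $x$ is the standard deviation of $v$ under $P(x,\cdot)$.

Let $\|z\|\le\rho/2$. Proposition 2, Cauchy's estimate and the symmetry of second derivatives give
$$
|\partial_y\partial_{y'}\Psi_x(V+z)|\le\frac4\rho\min\{P(x,y),P(x,y')\}\le\frac4\rho\sqrt{P(x,y)P(x,y')}.
$$
Since $\sum_y\partial_y\Psi_x\equiv1$, the Hessian annihilates constant vectors. Centering both of its arguments and applying Cauchy–Schwarz gives $|\Psi''(V+z)[v,v']|\le(4n/\rho)S(v)S(v')$. Integrating twice, we obtain, for $\|v\|,\|v'\|\le\rho/2$,
$$
|G(v)-G(v')|\le\frac{2n}\rho\big(S(v)+S(v')\big)S(v-v'). \tag{9}
$$

For complex sequences, define the norm $\|f\|_K=\max_{k\le T}\|(K|f|)_k\|$. It dominates every $\|f_k\|$ and every $\|(Kf)_k\|$. If $v=Kf$, then $Pv_i=v_{i+1}-f_i$, so
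$$
S(v_i)^2\le P|v_i|^2-|v_{i+1}|^2+2\|f\|_K\,|f_i| .
$$
Apply $P^{k-1-i}$ and sum over $i<k$. The first two terms telescope to $-|v_k|^2\le0$. Hence
$$
\|S(Kf)^2\|_K\le2\|f\|_K^2. \tag{10}
$$
For $\|f\|_K,\|f'\|_K\le4\delta$, inequalities (9), (10) and Cauchy–Schwarz give
$$
\|G(Kf)-G(Kf')\|_K\le\frac{4n}\rho\big(\|f\|_K+\|f'\|_K\big)\|f-f'\|_K\le\tfrac12\|f-f'\|_K .
$$

Let $\lambda\in\mathbb C$ with $|\lambda|\le2$. By (4), the constant sequence $\lambda r$ has $\|\lambda r\|_K\le2\delta$. Therefore
$$
f\mapsto\lambda r+G(Kf) \tag{11}
$$
is a $\frac12$-contraction of the ball $\|f\|_K\le4\delta$ into itself.

Take $\lambda=1$, and let $f^\infty$ be the fixed point. Then $v=Kf^\infty$ satisfies $v_0=0$ and $v_{k+1}=\Psi(V+v_k)-V-c\mathbf 1$. So $V+kc\mathbf 1+v_k=\Psi^k(V)$. Finally, $\|f^l-f^\infty\|_K\le4\delta\,2^{-l}\le2^{-l}$. $\square$

**Proof of Proposition 4:** *Step 1: a smoothness norm.* For a scalar sequence $a$ on $\{0,\dots,T-1\}$, let $\nabla a(k)=a(k)-a(k-1)$, and define
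$$
E_ja(k)=\binom kj\nabla^ja(k),\qquad\|a\|_*=\sum_{j\ge0}s^j\max_k|E_ja(k)|,
$$
with $E_ja(k)=0$ for $j>k$. For vector sequences, take the maximum over coordinates. The discrete Leibniz rule reads
$$E_j(aa')(k)=\sum_iE_ia(k)\,E_{j-i}a'(k-i),$$
so $\|aa'\|_*\le\|a\|_*\|a'\|_*$.

Let $(a*a')(k)=\sum_{i<k}a(k-1-i)a'(i)$ and $E^z=\sum_jz^jE_j$. We claim that
$$E^z(a*a')=(1+z)\,(E^za)*(E^za').$$
By bilinearity, it suffices to check $a(k)=\xi^k$ and $a'(k)=\zeta^k$ for scalars $\xi\ne\zeta$. Here $(a*a')(k)=(\xi^k-\zeta^k)/(\xi-\zeta)$, and $E^z$ replaces the base $\xi$ by $(1+z)\xi-z$. The difference of the two bases is multiplied by $1+z$, which proves the claim. Comparing coefficients of $z^j$ gives
$$\|a*a'\|_*\le(1+s)T\,\|a\|_*\|a'\|_*.$$

For $1\le j\le k$, split $k$ into $j$ integer parts $m$, each at least $k/(2j)$. The matrix $\nabla^jP^k=P^{k-j}(P-I)^j$ is the product of the corresponding factors $P^m-P^{m-1}$. By Proposition 1,
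$$
\binom kj\|P^{k-j}(P-I)^j\|\le\Big(\frac{ek}j\Big)^j\Big(\frac{2jA}k\Big)^j=(2eA)^j .
$$
Since $2eAs\le1/2$, each sequence $k\mapsto P^k(x,y)$ has norm at most $2$. Consequently,
$$
\|Kf\|_*\le4nN\|f\|_* . \tag{12}
$$

By Proposition 2, $|G_x(z)|\le3\rho$ for $\|z\|<\rho$. Its Taylor series starts in degree $2$, and it has at most $n^j$ coefficients of degree $j$, each bounded by $3\rho^{1-j}$. Submultiplicativity gives
$$
\|G(v)\|_*\le6n^2\|v\|_*^2/\rho\qquad\text{if }\|v\|_*\le\rho/(2n). \tag{13}
$$

*Step 2: expansion in the amplitude.* Let $f^l(\lambda)$ be the iterates of (11) from $0$, so that $f^l=f^l(1)$. By the preceding proof, they are holomorphic in $|\lambda|<2$, with all entries bounded by $1$.

Put $\lambda_0=1/(6n^3N^2)$ and $\theta=\rho/(192n^4N^2)$. If $|\lambda|\le\lambda_0$, then $\|\lambda r\|_*\le\lambda_0\delta=\theta/2$. If $\|f\|_*\le\theta$, then (12) and (13) give $\|G(Kf)\|_*\le\theta/2$. By induction, $\|f^l(\lambda)\|_*\le\theta\le1$ for $|\lambda|\le\lambda_0$.

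Write $f^l(\lambda)=\sum_m\lambda^mf^{[m]}$. Cauchy's estimate on the two discs gives
$$
\max_k\|f^{[m]}_k\|\le2^{-m},\qquad\|f^{[m]}\|_*\le\lambda_0^{-m}.
$$
Hence the real sequence $\hat f=\sum_{m\le M}f^{[m]}$ is uniformly within $2^{-M}$ of $f^l$, and $\|\hat f\|_*\le2\lambda_0^{-M}$.

*Step 3: truncation.* Consider a block with right end $b$. The case $b=0$ is trivial. Otherwise, Newton's formula gives
$$\hat f_{b-i}=\sum_{j\le b}(-1)^j\binom ij\nabla^j\hat f_b.$$
For $i\le sb/2$, we have $\binom ij\le(s/2)^j\binom bj$. The terms with $j\le d$ form a polynomial in $i$, and the others sum to at most $2^{-d}\|\hat f\|_*$ in norm. By the choice of $d$, this is at most $2^{-M}$. $\square$

**Proof of Theorem 2:** We reduce from computing the number $\#\phi$ of satisfying assignments of a 3-CNF formula $\phi$ with $\nu$ variables and $m$ clauses.

*Part 1.* Let $z_1=z$ be uniform on $[-1,1]$, and let $z_{i+1}=1-2|z_i|$. Each $z_i$ is uniform, and the signs of $z_1,\dots,z_\nu$ are independent fair coins. Represent literals by $\pm z_i$. Let $C(z)$ be the minimum over clauses of the largest literal, and set
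$$F(z)=\min\{1,\max\{0,2^{2\nu+3}C(z)\}\}.$$
Unless some $|z_i|<2^{-2\nu-3}$, the number $F(z)$ is the indicator that the signs satisfy $\phi$. Hence $|\mathbb EF-2^{-\nu}\#\phi|\le2^{-\nu-3}$.

The function $F$ has a circuit of polynomial size with inputs $z,0,1$ and gates $+,-,\max$. We remove subtraction, in the spirit of the offset technique used in [5]. Represent every wire as a difference, using
$$
\max\{a-a',b-b'\}=\max\{a+b',b+a'\}-(a'+b').
$$
Then replace sums by averages, and equalize scales by averaging with $0$. This gives a circuit of polynomial size $S$ with only maximum and average gates. Its two outputs satisfy $F^+-F^-=2^{-h}F$ for some $h\le S$. Each gate $a$ computes a $1$-Lipschitz function $F_a:[-1,1]\to[-1,1]$.

Build an unregularized game with the following states.

- Three absorbing states have terminal payoffs $0$, $1/N$ and $1$. The first two represent the constant inputs.
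- A clock represents $z$. It has terminal payoff $-1/N$. It moves to the third absorbing state with probability $2/N^2$ and otherwise stays.
- Each gate $a$ has terminal payoff $F_a(-1)/N$ and stays with probability $1/2$. Otherwise it moves to one of its inputs, chosen by player 1 at a maximum gate and by a fair coin at an average gate.
- Two collectors $x^\pm$ have terminal payoff $0$. Each moves to its output gate with probability $N^{-2}$ and otherwise stays.

Put $\zeta_k=-1+2k/N$. For $k\le N$, the clock satisfies
$$NV_k=N-(N+1)(1-2/N^2)^k=\zeta_k+O(1/N).$$
At a gate, the error $e_k=|NV_k(a)-F_a(\zeta_k)|$ satisfies $e_0=0$ and $e_{k+1}\le e_k/2+\bar e/2+2/N$, where $\bar e$ bounds the errors of its inputs. So $e_k\le\bar e+4/N$, and all errors are $O(S/N)$. Therefore
$$
N^2V_N(x^\pm)=\frac1N\sum_{k<N}(1-N^{-2})^{N-1-k}\big(F^\pm(\zeta_k)+O(S/N)\big)=\mathbb EF^\pm+O(S/N).
$$
Take $N$ to be a large constant multiple of $S\,2^{h+\nu}$. Then the two values, known to within $O(N^{-3})$, determine $\#\phi$. Regularizing with $\beta_1=N^4$ changes them by at most $N^{-3}$.

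*Part 2.* Assign the first $\nu$ primes to the variables, and let $N_0$ be their product. Say that an integer *satisfies* a clause if its residues modulo the primes of that clause lie in $\{0,1\}$ and form a satisfying assignment of it. We may assume that every variable occurs in $\phi$. By the Chinese remainder theorem, exactly $\#\phi$ integers in $[0,N_0)$ satisfy all clauses.

For each clause, create a deterministic cycle $j\to j+1$ whose length is the product of its primes. Position $j$ has terminal payoff $1$ if $j$ satisfies the clause, and $0$ otherwise. At a decision state $y$, one action leads to position $0$ of a uniformly random cycle. The other leads to an absorbing state with terminal payoff $\theta=1-1/(2m)$. A collector $x$ moves to $y$ with probability $q$ and otherwise stays. Both $x$ and $y$ have terminal payoff $0$.

Let $\bar V_k=V_k-k\beta^{-1}(\log2)\mathbf 1$, which lies in $[0,1]^n$. Let $s_k$ be the fraction of clauses satisfied by $k$. For $\beta\ge1$,
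$$
\bar V_{k+1}(y)=\frac1\beta\log\frac{e^{\beta s_k}+e^{\beta\theta}}2=\theta-\frac{\log2}\beta+\frac{\mathbf 1[s_k=1]}{2m}+\epsilon_k,\qquad0\le\epsilon_k\le e^{-\beta/(2m)}.
$$
Also, $\bar V_{N_0+1}(x)=q\sum_{k=1}^{N_0}(1-q)^{N_0-k}\bar V_k(y)$. Hence
$$
\Big|\frac{\bar V_{N_0+1}(x)}q-N_0\Big(\theta-\frac{\log2}\beta\Big)-\frac{\#\phi}{2m}\Big|\le N_0e^{-\beta/(2m)}+qN_0^2 .
$$
Choose $q=1/(20mN_0^2)$ and $\beta=2m\lceil\log(20mN_0)\rceil$, which is polynomial in the size of $\phi$. The right side is then at most $1/(10m)$. So $V_{N_0+1}(x)$, known to within $q/(10m)$, determines $\#\phi$.

Finally, make every state stay put with probability $\alpha$ and move as before otherwise. By nonexpansiveness, this changes the value by at most $(N_0+1)\alpha$. This is below $q/(20m)$ for some $\alpha>0$ of polynomial bit length. $\square$
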